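# Variance Maximization on Compact Homogeneous Spaces: Control Regularity, Cross-Curvature and Equidistribution on Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnet and Rossi studied a mean-field control problem on the line whose cost is the control energy minus $1/(2\lambda)$ times the variance at time $T$. They showed that Lipschitz optimal controls are lost exactly when $0<\lambda\le T$. We study the same cost on a compact homogeneous Riemannian manifold, for controls that are Lipschitz in space, locally uniformly on $[0,T)$.

We identify a geometric constant $\kappa\ge1$ such that an optimal control exists for every initial measure if $\lambda>\kappa T$, and fails to exist for some absolutely continuous one if $0<\lambda<\kappa T$. The Euclidean value $\kappa=1$ occurs exactly when the injectivity domains are convex and the cross-curvature is nonnegative.

Past the threshold, the behavior differs from that on the line. On the circle, every bounded density has an optimal control, which makes it exactly uniform at time $T$. On spheres of dimension at least two, every smooth positive density is made exactly uniform when $T/\lambda$ is large, yet some such density has no optimal control on an intermediate range of $T/\lambda$.

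*Keywords:* Mean-Field Optimal Control, Fréchet Variance, Optimal Transport, Cross-Curvature.

## 1. Introduction

Large populations of controlled agents are commonly described by their density, which evolves according to a continuity equation. A control is then a vector field, and it can be handed back to the individual agents only if it generates a flow. For this reason much of the literature works with Lipschitz fields, see e.g. Fornasier and Solombrino (2014), and it matters whether optimal fields have this regularity.

Bonnet and Rossi (2021b) gave a sufficient coercivity condition in Euclidean space. In Bonnet and Rossi (2021a) they solved a model problem, in which the uniform measure on an interval is steered so as to optimize its final variance. Variance minimization ($\lambda<0$) is always regular. Variance maximization is regular for $\lambda>T$, and tears the crowd in two for $0<\lambda\le T$.

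The state of an agent is often a phase, a heading or an attitude, and spreading agents over such spaces is a standard coordination task (Sarlette and Sepulchre (2009)). We ask **on which of these spaces the threshold is still $\lambda=T$, and what happens beyond it**.

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge1$, whose isometries act transitively. Let $\sigma$ be its normalized volume, $D$ its diameter and $c:=d^2/2$. The Fréchet function and the variance of a probability measure $\mu$ are
$$F_\mu(b):=\int c(y,b)\,d\mu(y),\qquad \operatorname{Var}(\mu):=2\min_M F_\mu .$$
Given $T>0$ and $\lambda\ne0$, we consider two problems.

> **$(\mathcal P_N)$** Minimize
> $$\frac1{2N}\sum_{i=1}^N\int_0^T|u_i(t)|^2dt-\frac1{2\lambda}\operatorname{Var}\Big(\frac1N\sum_{i=1}^N\delta_{x_i(T)}\Big),$$
> where $\dot x_i=u_i$ and the initial positions $x_i^0\in M$ are given.

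> **$(\mathcal P_\infty)$** Minimize
> $$\mathcal C(\mu^0,u):=\frac12\int_0^T\!\!\int|u(t,x)|^2d\mu(t)(x)\,dt-\frac1{2\lambda}\operatorname{Var}(\mu(T)),$$
> where
> - $u$ is a bounded measurable field with $\sup_{t\le T'}\operatorname{Lip}(u(t,\cdot))<\infty$ for each $T'<T$,
> - $\mu(t)=(\Phi_t)_\#\mu^0$, with $\Phi_t$ the flow of $u$.

These controls have a unique flow, continuous on $[0,T]\times M$. We let the Lipschitz bound degenerate at the final time because optimal trajectories can meet there, for any $\lambda>0$ (Remark 2). Our non-existence results also hold among uniformly Lipschitz controls. The constraint $|u|\le1$ of Bonnet and Rossi (2021a) is not needed on a compact space. All the controls we build satisfy $|u|\le D/T$, so it can be reinstated when $T\ge D$.

To define the threshold, fix $y\in M$ and let $I\subset T_yM$ be the open injectivity domain. For $p\in I$, let $H(p)$ be the Hessian at $y$ of $c(\cdot,\exp_yp)$. For $a>0$, consider the following condition on all finite families $p_i\in I$ and $w_i\ge0$ with $\sum w_i=a$:
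$$\sum w_ip_i\in I\qquad\text{and}\qquad H\Big(\sum w_ip_i\Big)\ge\sum w_iH(p_i).\tag{$C_a$}$$
We set $\kappa:=1/\sup\{a:(C_a)\text{ holds}\}$. Proposition 5 shows that $1\le\kappa<\infty$ and that the supremum is attained. Thus $\kappa=1$ if and only if $I$ is convex and $H$ is concave. Concavity of $H$ is the condition known in optimal transport as *nonnegative cross-curvature*.

Finally, let $\Lambda$ be a semiconcavity constant of the functions $c(\cdot,b)$. One can take $\Lambda=1$ in nonnegative sectional curvature, in particular when $\kappa=1$ (Loeper (2009)).

**Theorem 1 (Main result).** *Let $M$ be compact, connected and homogeneous.*

*(a) If $\lambda>\kappa T$, then for every $\mu^0$ the problem $(\mathcal P_\infty)$ has a minimizer $u^*$, which is a gradient field satisfying*
$$-\frac{\Lambda}{T-t}\le\nabla u^*(t,\cdot)\le\frac{\Lambda}{\lambda/\kappa-T+t}.\tag{1}$$
*Each problem $(\mathcal P_N)$ has a unique solution, generated by a field satisfying (1). If the initial empirical measures converge to $\mu^0$ and $x^0_{i_N}\to x\in\operatorname{supp}\mu^0$, then the optimal trajectory of agent $i_N$ converges in $C^1$ to $t\mapsto\Phi_t(x)$.*

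*(b) If $0<\lambda<\kappa T$, there is an absolutely continuous $\mu^0$ for which $(\mathcal P_\infty)$ has no minimizer.*

*(c) If $\lambda<0$, then $(\mathcal P_\infty)$ has no minimizer for any absolutely continuous $\mu^0$ with full support.*

When $\kappa=1$, the upper bound in (1) is exactly the slope $1/(\lambda-T+t)$ of the optimal feedback on the line. By Lebedeva et al. (2019, Theorem 1.2 and Proposition 1.7), $\kappa=1$ for compact Lie groups with bi-invariant metrics and for their quotients by closed subgroups, including the circle and the round spheres. Positive sectional curvature is not enough (Remark 1).

The next two results describe what happens beyond the threshold.

**Theorem 2 (The circle).** *Let $M=\mathbb R/2\pi\mathbb Z$ and $0<\lambda\le T$.*

*(a) For absolutely continuous $\mu^0$, the problem $(\mathcal P_\infty)$ has a minimizer if and only if the density of $\mu^0$ is bounded. Every minimizer satisfies $\mu(T)=\sigma$.*

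*(b) If $\lambda<T$, every solution of $(\mathcal P_N)$ ends at a regular $N$-gon, whatever the initial positions.*

For a smooth positive density on the circle, the conclusions valid on the line are therefore reversed: variance maximization always has an admissible optimal control, and variance minimization never has one.

**Theorem 3 (Spheres).** *Let $M$ be the unit sphere $S^n$ with $n\ge2$.*

*(a) For every smooth positive initial density there is $\lambda_0>0$ with the following property. If $0<\lambda\le\lambda_0$, then $(\mathcal P_\infty)$ has a minimizer that is Lipschitz in space uniformly on $[0,T)$, and every minimizer satisfies $\mu(T)=\sigma$.*

*(b) There are a smooth positive initial density and $\varepsilon>0$ such that $(\mathcal P_\infty)$ has no minimizer when $n<T/\lambda\le n+\varepsilon$.*

*(c) For $\lambda=T$, there is an absolutely continuous $\mu^0$ for which $(\mathcal P_\infty)$ has no minimizer.*

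For the density in (b), regularity holds for short horizons, is then lost, and is recovered for long horizons.

We know of no earlier threshold for this control problem on a manifold, and no earlier result of exact equidistribution under a finite penalization. Jung and Kim (2026) study mean-field control on the sphere, with diffusion and for a consensus model. Pass (2020) treats static variance maximization by a minimax argument, which Lemma 7 adapts. Hotz and Huckemann (2015) relate Fréchet means on the circle to the density at the antipode, a relation which also underlies Theorem 2. The link between cross-curvature and convex combinations of $c$-concave functions is due to Figalli et al. (2011), and Proposition 5 is an auxiliary variant of it.

Section 2 collects the tools and reduces the problem to a static one. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5 lists what remains open.

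## 2. Transport plans and $c$-concave functions

Throughout, $\theta:=T/\lambda$. A vector $p\in T_yM$ is *minimizing from $y$ to $b$* if $\exp_yp=b$ and $|p|=d(y,b)$. A continuous function $\psi$ is *$c$-concave*, written $\psi\in\mathcal K$, if every $y\in M$ minimizes $c(x,\cdot)-\psi$ for some $x\in M$. The set $\mathcal K$ is closed under uniform limits. Wherever $\psi$ is differentiable, we set
$$S_\psi(y):=\exp_y(-\nabla\psi(y)).$$

We use the following standard facts. For the first three, see McCann (2001) and Cordero-Erausquin et al. (2001).

**(F1)** If $p$ is minimizing from $y$ to $b$, then $-p$ is a supergradient of $c(\cdot,b)$ at $y$. This function is smooth off the cut locus of $b$, which is a null set. At a point of the cut locus, it cannot be touched from below by a $C^2$ function.

**(F2)** If $y$ minimizes $c(x,\cdot)-\psi$ and $\psi$ is differentiable at $y$, then $-\nabla\psi(y)$ is minimizing from $y$ to $x$, so that $x=S_\psi(y)$. For any continuous $\psi$, the minimizer $y$ is unique for $\sigma$-a.e. $x$.

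**(F3)** For every probability measure $\mu^0$ there is $\psi\in\mathcal K$ with $(S_\psi)_\#\sigma=\mu^0$.

**(F4)** A continuous map $M\to M$ homotopic to the identity is onto. This applies to $\Phi_t$ for $t\le T$, and to $S_\psi$ for $\psi\in C^1$.

**(F5)** Let $G$ be the identity component of the isometry group, and let $\varrho_k$ be its heat kernel at time $1/k$. The measures $\varrho_k*\beta:=\int_Gg_\#\beta\,\varrho_k(g)\,dg$ have smooth positive densities. They converge to $\beta$ weakly, and in $L^1$ if $\beta\ll\sigma$. The functions $F_{\varrho_k*\beta}=\int_GF_\beta(g^{-1}\cdot)\varrho_k(g)\,dg$ are real-analytic and converge uniformly to $F_\beta$. The function $F_\sigma$ is constant.

### 2.1 The constant $\kappa$

The first lemma is known, see Delanoë (2004).

**Lemma 4.** *If $\psi$ is smooth and $S_\psi$ has no critical point, then $\psi\in\mathcal K$.*

*Proof.* The map $S_\psi$ is a covering homotopic to the identity, hence a diffeomorphism. Given $y$, any minimizer $y'$ of $c(S_\psi(y),\cdot)-\psi$ satisfies $S_\psi(y')=S_\psi(y)$ by (F2). So $y'=y$. $\square$

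**Proposition 5.** *Condition $(C_a)$ holds if and only if $aF_\beta\in\mathcal K$ for every probability measure $\beta$. The set of such $a>0$ is $(0,1/\kappa]$, and $1\le\kappa<\infty$.*

*Proof.* Suppose that $aF_\beta\in\mathcal K$ for all $\beta$. Then $\psi:=\sum w_ic(\cdot,\exp_yp_i)$ is $c$-concave and smooth near $y$, with $\nabla\psi(y)=-\sum w_ip_i$. Up to a constant, it touches some $c(x,\cdot)$ from below at $y$. By (F1) and (F2), $\sum w_ip_i\in I$ and $x=\exp_y(\sum w_ip_i)$. Comparing Hessians at $y$ gives $(C_a)$.

Conversely, assume $(C_a)$, which by homogeneity holds at every point. By (F5) and the closedness of $\mathcal K$, it suffices to prove that $sf\in\mathcal K$ when $0<s<a$, $\beta\ll\sigma$ and $f:=F_\beta$ is smooth.

Fix $y$. For $\beta$-a.e. $b$, let $p(b)\in I$ be the minimizing vector from $y$ to $b$. The second difference quotients of $c(\cdot,b)$ are bounded above by $\Lambda$, so Fatou's lemma gives
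$$\nabla f(y)=-\int p\,d\beta,\qquad\nabla^2f(y)\le\int H(p)\,d\beta .$$
In particular, $H(p)$ is integrable.

The mean of the integrable random vector $(p,H(p))$ is a finite convex combination of its values. Multiply the weights by $s$, and add the weight $a-s$ at $p=0$, where $H(0)=\mathrm{Id}$. Then $(C_a)$ yields
$$q:=-s\nabla f(y)\in I,\qquad H(q)-s\nabla^2f(y)\ge(a-s)\,\mathrm{Id}.$$
Differentiating the identity $\nabla_1c(y,S_{sf}(y))=s\nabla f(y)$ shows that the differential of $S_{sf}$ at $y$ is $d_q\exp_y\circ(H(q)-s\nabla^2f(y))$. It is invertible, and Lemma 4 applies.

This argument and the closedness of $\mathcal K$ show that the admissible values of $a$ form an interval closed on the right. Since $I$ is bounded, $aI\subset I$ forces $a\le1$. For small $a$, the bound $|\sum w_ip_i|\le aD$ gives $\sum w_ip_i\in I$ and $H(\sum w_ip_i)\ge\frac12\mathrm{Id}\ge a\Lambda\,\mathrm{Id}$. So $(C_a)$ holds for small $a$. $\square$

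### 2.2 The relaxed problem

A *plan* is a probability measure $\gamma$ on $M\times M$ with first marginal $\mu^0$. Denoting its second marginal by $\nu$, we set
$$J(\gamma):=\int c\,d\gamma-\theta\min F_\nu .$$
By the Cauchy–Schwarz inequality,
$$T\,\mathcal C(\mu^0,u)\ge J\big((\mathrm{id},\Phi_T)_\#\mu^0\big),\tag{2}$$
with equality if and only if $\mu^0$-a.e. trajectory is a minimizing geodesic of constant speed. The same holds for $(\mathcal P_N)$, with the plan $\frac1N\sum\delta_{(x_i^0,x_i(T))}$.

**Lemma 6.** *Let $\lambda\neq0$ and $\mu^0\ll\sigma$. Then $\inf_uT\,\mathcal C(\mu^0,u)=\min J$. If $u$ solves $(\mathcal P_\infty)$, then $(\mathrm{id},\Phi_T)_\#\mu^0$ minimizes $J$, and $\Phi_T$ agrees $\mu^0$-a.e. with a Lipschitz map.*

*Proof.* We use the regularization of Ambrosio et al. (2008, Section 8.1). Given a plan $\gamma$, move its mass along a measurable family of minimizing geodesics parametrized on $[0,T]$. This gives a solution $(\mu_t,m_t)$ of $\partial_t\mu+\operatorname{div}m=0$ with
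$$|m_t|\le\frac DT\mu_t,\qquad\frac T2\int_0^T\!\!\int\Big|\frac{dm_t}{d\mu_t}\Big|^2d\mu_t\,dt\le\int c\,d\gamma .$$
Average $(\mu_t,m_t)$ over $G$ against $\varrho_k$. The equation is preserved because $G$ acts by isometries, and both inequalities are preserved by convexity.

The resulting velocity $u^k$ is smooth in space, uniformly in time, and it carries $\varrho_k*\mu^0$ to $\varrho_k*\nu$. Hence $\limsup_kT\,\mathcal C(\varrho_k*\mu^0,u^k)\le J(\gamma)$. Since $|u^k|\le D/T$, replacing $\varrho_k*\mu^0$ by $\mu^0$ changes the cost by at most $C\|\varrho_k*\mu^0-\mu^0\|_{L^1}$, which tends to zero. Together with (2), this proves the first claim.

A minimizer $u$ therefore gives an optimal plan and equality in (2). By Fubini's theorem, there is $t<T$ such that
$$\Phi_T(x)=\exp_{\Phi_t(x)}\big((T-t)\,u(t,\Phi_t(x))\big)\quad\text{for $\mu^0$-a.e. }x.$$
The right-hand side is Lipschitz in $x$. $\square$

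Now let $\theta>0$. For a probability measure $\beta$, put
$$\Gamma_\beta(x):=\operatorname{argmin}\big(c(x,\cdot)-\theta F_\beta\big).$$
We call $(\gamma,\beta)$ a *saddle pair* if the plan $\gamma$ is concentrated on the graph of $\Gamma_\beta$ and $\beta$ is concentrated on $\operatorname{argmin}F_\nu$.

**Lemma 7.** *Saddle pairs exist. If $(\gamma,\beta)$ is one, then $\gamma$ minimizes $J$, and every minimizer of $J$ is concentrated on the graph of $\Gamma_\beta$. In particular, the minimizer is unique when $\mu^0\ll\sigma$.*

*Proof.* Let $\mathcal L(\gamma,\beta):=\int(c(x,y)-\theta F_\beta(y))\,d\gamma$. Since $\int F_\beta\,d\nu=\int F_\nu\,d\beta$, we have $J=\max_\beta\mathcal L(\cdot,\beta)$. The function $\mathcal L$ is continuous and affine in each variable on a product of compact convex sets. By the minimax theorem it has saddle points, and these are exactly the saddle pairs.

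For any plan $\gamma'$,
$$J(\gamma')\ge\mathcal L(\gamma',\beta)\ge\mathcal L(\gamma,\beta)=J(\gamma).$$
Equality forces $\gamma'$ onto the graph of $\Gamma_\beta$. Uniqueness follows from (F2). $\square$

**Lemma 8.** *Let $\psi\in\mathcal K$ be equal to $sF_{\beta_0}$ up to a constant, where $\beta_0$ is a probability measure and $0\le s\le\theta$. Let $\mu^0:=(S_\psi)_\#\sigma$.*

*(i) The plan $\gamma:=(S_\psi,\mathrm{id})_\#\sigma$ belongs to a saddle pair $(\gamma,\beta)$ with $\theta F_\beta-\psi$ constant.*

*(ii) If $\mu^0\ll\sigma$, every solution of $(\mathcal P_\infty)$ has $\mu(T)=\sigma$, and there is no solution if the density of $\mu^0$ is unbounded.*

*(iii) If $S_\psi$ is smooth near a point that is critical for it, then $\mu^0$ does not have a bounded density.*

*Proof.* (i) Take $\beta:=\frac s\theta\beta_0+(1-\frac s\theta)\sigma$, and use (F2) and the constancy of $F_\sigma$.

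(ii) By Lemmas 6 and 7, a solution induces the plan $\gamma$. It therefore provides a Lipschitz map $R$ with $R_\#\mu^0=\sigma$. For every compact set $A$,
$$\mu^0(A)\le\sigma(R(A))\le\operatorname{Lip}(R)^n\sigma(A),$$
so the density is bounded.

(iii) For closed balls $B$ shrinking to the critical point, $\mu^0(S_\psi(B))\ge\sigma(B)$ while $\sigma(S_\psi(B))=o(\sigma(B))$. $\square$

## 3. Solutions on a homogeneous space

We first build the optimal feedback. The two-sided estimate below follows the principle that a reversible solution of a Hamilton–Jacobi equation is $C^{1,1}$, see Barron et al. (1999).

**Lemma 9.** *Let $(\gamma,\beta)$ be a saddle pair and $f:=F_\beta$. Suppose that, for some $a>\theta$, the function $af$ is a uniform limit of smooth $c$-concave functions. Set*
$$\phi_s(x):=\min_y\Big(\frac{c(x,y)}s-f(y)\Big),\qquad u^*(t,\cdot):=-\frac1\lambda\nabla\phi_{(T-t)/\lambda}.$$
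*Then $u^*$ solves $(\mathcal P_\infty)$, it achieves $T\,\mathcal C=\min J$, and*
$$|u^*|\le\frac DT,\qquad-\frac\Lambda{T-t}\le\nabla u^*(t,\cdot)\le\frac\Lambda{a\lambda-T+t}.$$
*Moreover, $\Gamma_\beta$ is single-valued and equal to $\Phi_T$, and each $x$ is joined to $\Gamma_\beta(x)$ by only one minimizing geodesic.*

*Proof.* Let $0<s<a$. As an infimum, $\phi_s$ is $\Lambda/s$-semiconcave. We claim that
$$\phi_s(x)=\max_z\Big(\phi_a(z)-\frac{c(z,x)}{a-s}\Big).\tag{3}$$
Both sides are continuous under uniform convergence of $f$, so we may assume that $af$ is smooth and $c$-concave. The inequality $\ge$ follows from
$$\frac{c(z,y)}a\le\frac{c(z,x)}{a-s}+\frac{c(x,y)}s.\tag{4}$$

For the converse, use (F4) to write $x=S_{sf}(y)$, and put $z:=S_{af}(y)$. By (F2), $y$ attains the minimum defining $\phi_a(z)$, and $x$ lies on a minimizing geodesic from $y$ to $z$, at the fraction $s/a$ of its length. So (4) is an equality for this triple, and
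$$\phi_s(x)\le\frac{c(x,y)}s-f(y)=\phi_a(z)-\frac{c(z,x)}{a-s}.$$
This proves (3). Thus $\phi_s$ is also $\Lambda/(a-s)$-semiconvex, hence $C^{1,1}$, and the bounds on $\nabla u^*$ follow.

If $y$ attains the minimum defining $\phi_s(x)$, then by (F1) every minimizing vector from $x$ to $y$ equals $-s\nabla\phi_s(x)$. For $s=\theta$, this shows that $y=\Gamma_\beta(x)$ is unique, and so is the minimizing geodesic $x(\cdot):[0,T]\to M$ from $x$ to $y$.

Let $0<t<T$ and $s=(T-t)/\lambda$. By (4) with $\theta$ in place of $a$, the same $y$ attains the minimum defining $\phi_s(x(t))$. Therefore $(T-t)\dot x(t)=-s\nabla\phi_s(x(t))$, that is, $\dot x(t)=u^*(t,x(t))$.

The integral curves of $u^*$ are thus these geodesics. Their speed is at most $D/T$, and they cover $M$ at each time $t<T$, so $|u^*|\le D/T$. Finally $(\mathrm{id},\Phi_T)_\#\mu^0=\gamma$ and (2) is an equality, so $u^*$ is optimal. $\square$

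We now prove Theorem 1.

### 3.1 The case $\lambda>\kappa T$

Take any saddle pair. By Proposition 5 and (F5), Lemma 9 applies with $a=1/\kappa>\theta$. This gives $u^*$ and (1). By Lemma 7, the minimizer of $J$ is unique.

Apply this to the empirical measure $\mu_N^0$ of the initial positions. By the discrete form of (2) and the uniqueness of the geodesics, the only solution of $(\mathcal P_N)$ consists of the integral curves of the corresponding field.

Suppose now that $\mu_N^0\rightharpoonup\mu^0$. Along a subsequence, the saddle pairs $(\gamma_N,\beta_N)$ converge to a saddle pair $(\gamma,\beta)$ for $\mu^0$, by continuity of the defining conditions. The associated functions $\phi_\theta$ converge uniformly, hence in $C^1$ by their uniform $C^{1,1}$ bound. So the initial velocity of agent $i_N$ tends to $-\lambda^{-1}\nabla\phi_\theta(x)$.

For $x\in\operatorname{supp}\mu^0$, this limit does not depend on $\beta$. Indeed, the continuous map $\Gamma_\beta$ is determined on $\operatorname{supp}\mu^0$ by the unique optimal plan, and the geodesic from $x$ to $\Gamma_\beta(x)$ is unique. The whole sequence of geodesics therefore converges. $\square$

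### 3.2 The case $0<\lambda<\kappa T$

Here $\theta>1/\kappa$, so $\theta F_\beta\notin\mathcal K$ for some $\beta$. By (F5), we may assume that $f:=F_\beta$ is real-analytic. Let $s$ be the largest number in $[0,\theta]$ such that $sf\in\mathcal K$. Then $s<\theta$.

The map $S_{sf}$ has a critical point. Otherwise $S_{s'f}$ would have none for $s'$ slightly larger than $s$, and Lemma 4 would contradict the maximality of $s$.

On the other hand, $S_{sf}$ is onto by (F4), so it has a regular point by Sard's theorem. By analyticity, its critical set is null. Hence $\mu^0:=(S_{sf})_\#\sigma$ is absolutely continuous. By Lemma 8, its density is unbounded and $(\mathcal P_\infty)$ has no solution. $\square$

### 3.3 The case $\lambda<0$

Now
$$J(\gamma)=\min_b\int\big(c(x,y)+|\theta|\,c(y,b)\big)\,d\gamma .$$
Suppose that $u$ is a solution. Its plan minimizes $J$ by Lemma 6. Let $b$ attain the above minimum for this plan.

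Then $\Phi_T(x)$ minimizes $c(x,\cdot)+|\theta|c(\cdot,b)$ for $\mu^0$-a.e. $x$. By continuity and full support, this holds for every $x$. The triangle inequality then gives
$$d(\Phi_T(x),b)=\frac{d(x,b)}{1+|\theta|}.$$
So $\Phi_T$ misses the points farthest from $b$, which contradicts (F4). $\square$

**Remark 1 (Positive curvature does not give $\kappa=1$).** Consider the Berger metric on $S^3$ whose Hopf fibers are scaled by $\tau$. It is positively curved for $\tau^2<4/3$. For $\tau^2=4/3$ it is nonnegatively curved, and its flat planes are exactly the horizontal ones.

Take $\tau^2=4/3$ and orthonormal horizontal vectors $\xi,\zeta$. Put $Q:=\mathrm{Id}-H$, so that $Q(p)p=0$ and $Q(p)=\frac13\mathrm{Rm}(\cdot,p)p+O(|p|^3)$.

The parallel transport $\zeta(t)$ of $\zeta$ along $\exp(t\xi)$ immediately acquires a vertical component. It therefore spans a positively curved plane with the velocity for small $t>0$. Testing the index form with $(1-t/r)\zeta(t)$ gives $\langle Q(r\xi)\zeta,\zeta\rangle>0$ for small $r>0$. For such a fixed $r$ and $\delta\to0$, the quantity
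$$\langle Q(r\xi+\delta\zeta)\xi,\xi\rangle=\frac{\delta^2}{r^2}\langle Q(r\xi+\delta\zeta)\zeta,\zeta\rangle$$
is positive and of exact order $\delta^2$. Concavity of $H$ would bound it by
$$\tfrac12\langle Q(2r\xi)\xi,\xi\rangle+\tfrac12\langle Q(2\delta\zeta)\xi,\xi\rangle=O(\delta^3).$$
So $(C_1)$ fails, with a strict violation that persists for $\tau^2$ slightly below $4/3$. These metrics have positive curvature and $\kappa>1$. For a related obstruction to the continuity of optimal maps, see Kim (2008).

## 4. Solutions on the circle and on spheres

### 4.1 The circle

*Proof of Theorem 2.* In the sense of distributions, $c(\cdot,b)''=1-2\pi\delta_{b+\pi}$. Every $\psi\in\mathcal K$ satisfies $\psi''\le1$. Any periodic function with $\psi''\le1$ equals $F_{\beta_0}$ up to a constant, where $\beta_0$ is the probability measure $(1-\psi'')/2\pi$ rotated by $\pi$. Since $\kappa=1$, such a function is $c$-concave.

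Given $\mu^0$, take $\psi$ from (F3). As $\theta\ge1$, Lemma 8 applies with $s=1$. The map $S_\psi$ lifts to the nondecreasing function $S(y)=y-\psi'(y)$, which satisfies $S(y+2\pi)=S(y)+2\pi$ and $|S(y)-y|\le\pi$.

(a) By Lemma 8, it only remains to prove existence when $\mu^0\le L\sigma$. For $0<y'-y<2\pi$, the map $S$ sends $[y,y']$ into $[S(y),S(y')]$. Hence
$$y'-y\le L\,(S(y')-S(y)),$$
which means that $\psi''\le1-1/L$. The mollifications of $(1+1/L)\psi$ are therefore $c$-concave, and Lemma 9 applies with $a=(1+1/L)\theta$.

(b) Write $J_\theta$ for $J$, and let $\mu^0$ be the empirical measure of the $x_i^0$. The circle splits into $N$ consecutive arcs of length $2\pi/N$, one for each agent, such that $S$ equals a lift of $x_i^0$ on the $i$-th arc. Their midpoints $y_i$ form a regular $N$-gon. The plan $\gamma$ of Lemma 8 minimizes $J_1$, and
$$\int c\,d\gamma=\frac1N\sum_ic(x_i^0,y_i)+\frac{\pi^2}{6N^2},\qquad F_\sigma\equiv\frac{\pi^2}6 .$$

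A regular $N$-gon has variance $v_N:=\frac{\pi^2}3(1-N^{-2})$, because the lifts of its vertices nearest to any point form an arithmetic progression of step $2\pi/N$. Consequently
$$\min J_1=\frac1N\sum_ic(x_i^0,y_i)-\frac{v_N}2,$$
and this value is attained by sending each $x_i^0$ to $y_i$. Comparing with the plan that stays at rest gives
$$\operatorname{Var}(\mu^0)\le v_N-\frac1N\sum_id(x_i^0,y_i)^2 .$$
Since the initial positions are arbitrary, the regular polygons are the only $N$-point configurations of maximal variance.

Finally, $J_\theta=J_1-\frac{\theta-1}2\operatorname{Var}(\nu)$ with $\theta>1$. Among $N$-agent plans, the plan $x_i^0\mapsto y_i$ minimizes both terms. Every solution of $(\mathcal P_N)$ must therefore minimize both, and so it ends at a regular $N$-gon. $\square$

**Remark 2.** Let $\mu^0$ be uniform on the arc $[-\ell,\ell]$ with $0<\ell<\pi$. Then $\psi=(1-\ell/\pi)\,c(\cdot,0)$. By Lemma 8, as soon as $\theta\ge1-\ell/\pi$, the optimal motion dilates the arc onto the whole circle. Its two ends meet at time $T$, which no uniformly Lipschitz flow allows. For any $\lambda>0$, this happens for long enough arcs.

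### 4.2 Spheres: long horizons

*Proof of Theorem 3(a).* By Loeper (2011, Theorem 2.4), the optimal transport potential between two smooth positive densities on $S^n$ is smooth. So the function $\psi$ in (F3) is smooth. We claim that, up to a constant,
$$\psi=\int c(\cdot,b)\,g(b)\,d\sigma(b)\qquad\text{with }g\in C^\infty,\quad\int g\,d\sigma=0.\tag{5}$$

The Taylor series of $\arcsin^2$ gives, with $z:=(1+\langle x,y\rangle)/2$,
$$c(x,-y)=2\arcsin^2\sqrt z=\sum_{m\ge1}\frac{4^m}{m^2\binom{2m}m}\,z^m .$$
By the Funk–Hecke and Rodrigues formulas, the kernel $z^m$ acts on spherical harmonics of degree $j$ with the nonnegative eigenvalue
$$\frac{\Gamma(n)\,\Gamma(m+n/2)}{\Gamma(n/2)\,\Gamma(m+n)}\prod_{i=0}^{j-1}\frac{m-i}{m+n+i},$$
where $\Gamma$ is Euler's function.

Keep only the term $m=2(j+n)^2$. Its coefficient in the series is at least $m^{-2}$. The prefactor is at least $C^{-1}m^{-n/2}$, and the product is at least $1-j(n+j-1)/m\ge1/2$. Changing $y$ into $-y$ multiplies the eigenvalue by $(-1)^j$. So the kernel $c$ has eigenvalues of modulus at least $C^{-1}(j+n)^{-n-4}$. Since the coefficients of $\psi$ decay faster than any power of $j$, (5) follows.

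For $\theta\ge\|g\|_\infty$, the measure $\beta:=(1+g/\theta)\sigma$ is a probability measure and $\theta F_\beta-\psi$ is constant. Lemma 8 then provides a saddle pair, and shows that every solution has $\mu(T)=\sigma$.

By Lemma 8(iii), $S_\psi$ has no critical point. By Lemma 4, $(1+\varepsilon)\psi\in\mathcal K$ for some $\varepsilon>0$. So Lemma 9 provides a solution $u^*$.

For small $s$, the map $S_{sf}$ with $f=F_\beta$ is $C^1$-close to the identity, and $\nabla\phi_s\circ S_{sf}=\partial_sS_{sf}$. Hence $\operatorname{Lip}(u^*(t,\cdot))$ also stays bounded as $t\to T$. $\square$

### 4.3 Spheres: intermediate horizons

*Proof of Theorem 3(b).* Let $\pm e$ be the poles, $E$ the equator, $\beta$ the uniform measure on $E$, and $f:=F_\beta$. Call a measure *symmetric* if it is invariant under all isometries preserving $\{e,-e\}$. The Fréchet function of a symmetric measure is an even function of the latitude $h\in[-\pi/2,\pi/2]$.

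Let $R(x)$ denote the unique point of $\Gamma_\beta(x)$, defined for $\sigma$-a.e. $x$. The map $R$ sends symmetric densities to symmetric measures. We shall choose $\mu^0$ so that $((\mathrm{id},R)_\#\mu^0,\beta)$ is a saddle pair. Below, the constants $C$ are uniform for $\theta\in[n,n+1]$.

*Step 1: the poles.* Let $\omega$ be one coordinate of a uniform point of $S^{n-1}$, so that $\mathbb E\,\omega^2=1/n$. At distance $r$ from $e$,
$$f=\frac{\pi^2}8+\frac12\,\mathbb E\arcsin^2(\omega\sin r).$$
By strict convexity of $\arcsin$ on $[0,1]$, we have $|\arcsin(\omega\sin r)|<|\omega|\,r$ whenever $r>0$ and $0<|\omega|<1$. Therefore
$$f-f(e)<\frac{r^2}{2n}\quad(r>0),\qquad f-f(e)=\frac{r^2}{2n}+O(r^4).$$

For $\theta=n$, this gives $\Gamma_\beta(\pm e)=\{\pm e\}$. By compactness, for each $\delta>0$ there is $\varepsilon\in(0,1)$ such that, for all $\theta\in[n,n+\varepsilon]$, $\Gamma_\beta$ maps the polar caps of radius $\varepsilon$ into those of radius $\delta$.

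For $\theta>n$, the pole $e$ belongs to no set $\Gamma_\beta(x)$. Indeed, (F2) would force $x=e$, while $c(e,\cdot)-\theta f$ has a strict local maximum at $e$.

*Step 2: mass near the poles.* The Fréchet function of $\frac12(\delta_e+\delta_{-e})$ is $\pi^2/8+h^2/2$. For symmetric probability measures $\nu$ carried by the caps of radius $\delta$, the function $F_\nu$ converges to it as $\delta\to0$, uniformly on $S^n$ and in $C^2$ on $\{|h|\le\pi/4\}$. Fix $\delta$ so small that all these measures satisfy
$$F_\nu(h)-F_\nu(0)\ge h^2/4,\tag{6}$$
and take the corresponding $\varepsilon$ from Step 1.

*Step 3: a uniform background.* We show that $\nu':=R_\#\sigma$ satisfies
$$|F_{\nu'}(h)-F_{\nu'}(0)|\le Ch^2.\tag{7}$$
View the minimizing vector $\log_yb$ as an element of $\mathbb R^{n+1}$. It is bounded by $\pi$, and its derivative in $y$ is bounded by $C/d(y,-b)$. Hence, for $y,y'\ne-b$,
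$$|\log_yb-\log_{y'}b|\le C\min\Big\{1,\frac{d(y,y')}{d(y,-b)}\Big\}.\tag{8}$$

Since $\beta$ has no atoms, $f$ is $C^1$ and $\nabla f(y)=-\int\log_yb\,d\beta(b)$. For $z\in E$, symmetry gives $\nabla f(z)=0$. Moreover, $\int d(z,-b)^{-1/2}d\beta(b)$ is finite because $\dim E\ge1$. So (8) yields $|\nabla f|\le C|h|^{1/2}$.

By (F2), $d(x,R(x))=\theta|\nabla f(R(x))|$. If $R(x)$ is within distance $\rho\le1$ of $E$, then $x$ is within distance $C\rho^{1/2}$ of $E$. Thus $\nu'(\{|h|\le\rho\})\le C\rho^{1/2}$. By rotation invariance,
$$\nu'(B(z,\rho))\le C\rho^{n-1/2}\qquad(z\in E).$$
As $n-1/2>1$, it follows that $\int d(z,-y)^{-1}d\nu'(y)\le C$.

Let $z_h$ be the point of latitude $h$ on the meridian through $z$. By (8),
$$|c(z_h,y)+c(z_{-h},y)-2c(z,y)|\le\frac{Ch^2}{d(z,-y)} .$$
Integrating against $\nu'$ proves (7).

*Step 4: conclusion.* Let $\mu_1$ be a smooth symmetric probability density supported in the caps of radius $\varepsilon$. Put $\mu^0:=(1-\alpha)\mu_1+\alpha\sigma$, where $\alpha>0$ satisfies $C\alpha\le(1-\alpha)/4$ for the constant in (7). This density is smooth, positive and independent of $\theta$.

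For $\theta\in(n,n+\varepsilon]$, (6) and (7) show that $F_{R_\#\mu^0}$ is minimal on $E$. So $((\mathrm{id},R)_\#\mu^0,\beta)$ is a saddle pair.

If $(\mathcal P_\infty)$ had a solution, Lemmas 6 and 7 would give $\Phi_T(x)\in\Gamma_\beta(x)$ for a.e. $x$. This would hold for every $x$, because $\Phi_T$ is continuous and the graph of $\Gamma_\beta$ is closed. By Step 1, $\Phi_T$ would miss $e$, contradicting (F4). $\square$

### 4.4 Spheres: the case $\lambda=T$

*Proof of Theorem 3(c).* Let $\beta$ be uniform on a short arc $A$ of a great circle, and let $f:=F_\beta$. Since $\kappa=1$, we have $f\in\mathcal K$. The function $f$ is $C^1$, and it is real-analytic on the connected set $S^n\setminus(-A)$.

The map $S_f$ is onto by (F4), and by symmetry it sends $-A$ into the great circle. By Sard's theorem it has a regular point outside $-A$, so its critical set is null. Hence $\mu^0:=(S_f)_\#\sigma$ is absolutely continuous.

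Finally, $S_f$ sends all of $A$ to its midpoint, so the points of $A$ are critical. Lemma 8 concludes the proof. $\square$

## 5. Conclusions

On a compact homogeneous space, the threshold for the existence of regular optimal controls for all initial measures is $\lambda=\kappa T$. It coincides with the threshold on the line exactly when the injectivity domains are convex and the cross-curvature is nonnegative. Beyond it, the crowd need not be torn. On the circle, bounded densities become exactly uniform. On higher-dimensional spheres, smooth positive densities do so for long horizons, although a hole can open at intermediate ones.

Two questions are left open. The borderline value $\lambda=\kappa T$ is settled here only for the circle and the round spheres. On $S^n$ with $n\ge2$, we do not know whether a smooth positive density can lack a minimizer when $1\le T/\lambda\le n$.
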